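# The Evidence Cost of Planned Change: Event Ownership Is Nearly Minimax on Public Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that changes under a declared plan needs a guarantee for each version it adopts. We determine, up to logarithms, how many observations this takes when observations are i.i.d. and public, scores are bounded, and all reported means must be $\varepsilon$-accurate simultaneously with probability $1-\delta$. The plan may be any history-dependent rule over countably many versions. Its dimension $D$ is the depth of the largest binary tree of distinct versions through which it lets a developer steer. In the worst case over score functions, distributions and developers, the cost for large $D$ lies between the orders $D/(\varepsilon^2\log D\log\log D)$ and $D\log(D/\delta)/\varepsilon^2$. Some plans attain the upper order. For small $\varepsilon$ and $\delta\ge1/D$, others come within a factor $O((\log\log D)^2)$ of the lower order. When a known metric bounds the differences between scores, a scale-sensitive dimension gives the cost up to logarithmic factors and a constant change of scale. The upper bounds for general plans use only the event-ownership contract of Li and Chen. The lower bounds cover every auditor and rest on a developer who conceals overfitting while making one binary choice per step. For prescribed binary classifiers on finite frames, a frame-independent label budget exists exactly when the plan cannot shatter arbitrarily large sets arbitrarily many times in succession.

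## 1 Introduction

A laboratory files a plan for updating a classifier. The plan allows a few arbitrary replacements of the feature extractor, with any amount of switching among listed output heads in between. Each version needs an accuracy guarantee, and each audited record is published with the guarantee it supports. The developer reads those records before choosing the next version. How many records must be bought over the life of the plan?

Two standard accounts give no finite answer. A fresh sample for each request fails because requests are unlimited. A union bound over reachable versions fails because there are infinitely many. Yet one audit of all heads after each replacement suffices. For a general plan, it is unclear when to audit, what to cover, or whether a different use of the old records would be much cheaper.

Li and Chen (2026) show that selecting a target from accumulated evidence has a price, and that the sharp starting-moment price for $m$ unstructured hypotheses is $m$. Their remedy is *event ownership*: a statistic is fixed and given a failure allocation before its data arrive, and later claims are deduced from these funded events. This settles validity. They emphasize that it does not settle the cost of acquisition.

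We characterize that cost for changing mean claims under public i.i.d. sampling. Three findings organize the paper.

**A plan has an evidence dimension.** One tree depth determines the minimax lifetime sample size up to logarithms, for every plan and in the worst case over bounded score functions (Theorem 1). Metric entropy and the number of updates are special cases of it.

**Ownership is nearly without loss.** An auditor that registers suitable lists and funds them with fresh data attains this size. No other use of the same public data improves on it by more than logarithmic factors and a constant change of scale, although some improvement is possible (Theorem 5).

**Small choices can be expensive.** For some classifiers, $k$ binary choices force nearly $k$ test sets' worth of data. A valid auditor must buy them even when the developer is in fact tossing coins (Theorem 3).

Theorem 6 treats classifiers that are prescribed rather than worst-case, and extends the Vapnik–Chervonenkis finiteness criterion to plans. Section 7 compares earlier work.

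## 2 A change plan has an evidence dimension

### 2.1 The contract under examination

Let $\Theta$ be a countable set of versions with a pseudometric $d\le1$. A **plan** $\mathcal L$ is a prefix-closed set of finite sequences over $\Theta$, called histories. We assume it contains a nonempty history.

A **realization** is a sample space with known measurable scores $f_\theta$ taking values in $[0,1]$. A law $P$ is admissible if

$$
\mathbb E_P(f_\theta-f_{\theta'})^2\le d(\theta,\theta')^2\qquad\text{for all }\theta,\theta'.
$$

Write $\mu(\theta)=\mathbb E_Pf_\theta$. The plan is **unstructured** if distinct versions have distance one. In that case every law is admissible.

In round $t$, the developer stops or requests a version $\theta_t$ with $(\theta_1,\dots,\theta_t)\in\mathcal L$. The auditor then draws independent observations from $P$, one at a time and possibly none, and reports $\hat\mu_t$. Both parties see all observations, requests and reports, and both may randomize. The developer's strategy may depend on $P$, as is usual in adaptive data analysis.

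An auditor is **valid** if, for every admissible law and every developer,

$$
\Pr\{\exists t:\ |\hat\mu_t-\mu(\theta_t)|>\varepsilon\}\le\delta .
$$

Let $N(\varepsilon,\delta)$ be the least $n$ such that every realization has a valid auditor that never draws more than $n$ observations in total.

Throughout, $0<\varepsilon\le1/40$ and $0<\delta\le1/4$. The positive constants $c,C,k_0$ are universal and may change between occurrences.

### 2.2 Separated trees and the lifetime law

An **$r$-tree of depth $k$**, rooted at a history $w$, is a family of histories $w_z\in\mathcal L$ indexed by bit strings of length at most $k$, such that:

- $w_\varnothing=w$, and both $w_{z0}$ and $w_{z1}$ properly extend $w_z$;
- the last versions $\theta_z$ of the histories $w_z$, for $z\ne\varnothing$, are pairwise at distance at least $r$.

An edge may span many requests, and one sibling history may extend the other. Any tree can be re-rooted at the empty history. Let $D(r)$ be the supremum of the depths of $r$-trees, and put $\bar D(r)=D(r)+16$.

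**Theorem 1 (Lifetime evidence law).** *Put $r_j=2^{-j}$, $J=\lceil\log_2(2/\varepsilon)\rceil$ and*

$$
T_j=r_j^2\,\bar D(r_j)\log\frac{\bar D(r_j)}{r_j\delta}.
$$

*Every plan satisfies*

$$
\frac c{\varepsilon^2}\sup_{40\varepsilon\le r\le1}\frac{r^2\bar D(r)}{\log\bar D(r)\,\log\log\bar D(r)}
\ \le\ N(\varepsilon,\delta)\ \le\
\frac C{\varepsilon^2}\Big(\sum_{j=0}^JT_j^{1/3}\Big)^3, \tag{1}
$$

*where a term with $D(r)=\infty$ is infinite. In particular, an unstructured plan with $\bar D=\bar D(1)$ satisfies*

$$
\frac{c\,\bar D}{\varepsilon^2\log\bar D\,\log\log\bar D}\ \le\ N(\varepsilon,\delta)\ \le\ \frac{C\,\bar D\log(\bar D/\delta)}{\varepsilon^2}. \tag{2}
$$

Sections 3 and 4 prove the two sides of (1). Inequality (2) follows because $D(r)$ is then constant on $(0,1]$, so the terms of the sum decay geometrically.

To read (1), set $\mathsf H(\eta)=\sup_{\eta\le r\le1}r^2\bar D(r)$. Then $\varepsilon^2N$ lies between $\mathsf H(40\varepsilon)$ and $\mathsf H(\varepsilon/4)$, up to factors polylogarithmic in $\mathsf H(\varepsilon/4)/(\varepsilon\delta)$. A plan has a finite budget at every accuracy exactly when $D(r)$ is finite at every scale.

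### 2.3 Five plans

The first four plans below are unstructured.

| Plan | Order of $\sup_{0<r\le1}r^2\bar D(r)$ |
|---|---|
| Unlimited requests among $m\ge2$ versions | $\log m$ |
| $k$ arbitrary requests from an infinite set | $k$ |
| $k$ binary choices, with a distinct version at each node | $k$ |
| $s$ arbitrary extractors in succession, with unlimited requests among $m\ge2$ heads for each | $s\log m$ |
| Rational points of the unit ball in $\mathbb R^p$, Euclidean distance capped at one, Euclidean path length at most $\Lambda$, where $\Lambda\ge1$ | $\min\{p,\Lambda\}$ |

The first three rows follow by counting nodes or rounds.

In the fourth, each fresh extractor supplies $\lfloor\log_2m\rfloor$ levels. Conversely, within $\lceil\log_2m\rceil$ levels below any nonroot node, some descendant must use another extractor.

In the fifth, path length and volume give $D(r)\le\min\{1+\Lambda/r,\ p\log_2(3/r)\}$. A $1/2$-separated set of $2^p$ points gives $D(1/2)\ge\min\{p-1,\lfloor\Lambda/2\rfloor\}$.

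## 3 From a finite dimension to a funded audit

### 3.1 Shallow trees permit short registrations

The auditor must decide in advance which versions a batch will cover. A deep tree is the only obstruction to doing so cheaply.

**Proposition 2 (Online registration).** *Suppose $\bar D=\bar D(r)<\infty$. One can assign a finite, possibly empty list $H(w)\subseteq\Theta$ to every history so that, along every history:*

1. *each request is at distance less than $r$ from a member of a list assigned at or before that request;*
2. *at most $10\bar D$ lists are nonempty;*
3. *the nonempty lists satisfy $\sum\log|H|\le C\bar D\log\bar D$.*

**Proof.** Let $a=\lceil\log_2\bar D\rceil$. Give a nonempty list the price $\operatorname{pr}(H)=a+\lceil\log_2|H|\rceil$, and the empty list price zero. Price is subadditive under unions. Say that a set covers the versions at distance less than $r$ from one of its members.

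For a history $w$ and a finite set $A$, consider assignments of lists to $w$ and its extensions that cover every request after $w$ on time, with $A$ available free of charge. Let $K(w,A)\in\{0,1,\dots,\infty\}$ be the least worst-case total price of such an assignment. Registering $U$ immediately shows that

$$
K(w,A\cup U)\le K(w,A)\le K(w,A\cup U)+\operatorname{pr}(U). \tag{3}
$$

We also have a one-step property, for integers $x\ge a$:

> If $K(w,A)\ge x$, then some proper extension $w'$ ends in a version not covered by $A$ and has $K(w',A)\ge x-a$.

Otherwise the auditor could wait for the first uncovered request, register it at price $a$, and continue optimally. Its total price would be at most $x-1$.

For $s$ a power of two, set $b_s=s(3a+1+\log_2s)-(a+1)$. Thus

$$
b_1=2a,\qquad b_{2s}=2b_s+a+2s+1.
$$

*Claim.* If $K(w,A)\ge x\ge b_s$, there is an $r$-tree of depth $s$ rooted at $w$, none of whose versions is covered by $A$, and whose leaves $w'$ satisfy $K(w',A)\ge x-b_s$.

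For $s=1$, the one-step property gives a first child, with version $\theta_0$. By (3), $K(w,A\cup\{\theta_0\})\ge x-a\ge a$. A second application gives a child whose version is not covered by $A\cup\{\theta_0\}$. Both children have $K(\cdot,A)\ge x-2a$.

For depth $2s$, first build a tree of depth $s$, and then process its leaves one at a time. At a leaf $w'$, let $U$ contain all versions used so far anywhere in the construction. Since $|U|\le2^{2s+1}$, inequality (3) gives

$$
K(w',A\cup U)\ge x-b_s-(a+2s+1)\ge b_s .
$$

Attach at $w'$ the depth-$s$ tree supplied by the claim for $A\cup U$. Its versions are separated from $A$ and from all earlier versions. Its leaves have $K(\cdot,A)\ge x-b_{2s}$. This proves the claim.

Take the least power of two $s>D(r)$. No $r$-tree has this depth, so $K(\varnothing,\varnothing)<b_s\le10\bar Da$. An optimal assignment has all three properties. $\square$

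### 3.2 Owners for differences give the upper bound

We use the median-of-means estimator (see Lugosi and Mendelson, 2019, Theorem 2). If a variable has variance at most $\sigma^2$, then $C\max\{1,\sigma^2/\eta^2\}\log(2/\alpha)$ independent copies estimate its mean within $\eta$ with failure probability at most $\alpha$.

Assume $D(r_J)<\infty$, and set

$$
\eta_j=\frac\varepsilon4\cdot\frac{T_j^{1/3}}{\sum_{i=0}^JT_i^{1/3}}.
$$

At scale $r_0=1$, register only $\{\theta_1\}$. Estimate $\mu(\theta_1)$ within $\eta_0$, with allocation $\delta/2$. At each scale $r_j$ with $1\le j\le J$, follow Proposition 2. Lists assigned to the empty history are handled in round one.

Fix $j\ge1$. Let $G_1,G_2,\dots$ be the nonempty lists at scales $r_{j-1}$ and $r_j$, in order of registration. There are at most $p_j=20\bar D(r_j)$ of them. When $G_i$ is registered, fix the differences $\mu(x)-\mu(y)$ for the following pairs:

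- all $x,y\in G_i$ with $d(x,y)\le6r_j$;
- each $x\in G_i$ together with a nearest point $y$ of each earlier list, provided $d(x,y)\le3r_j$.

There are at most $p_j|G_i|^2$ pairs. Estimate all these differences within $\eta_j$ from one fresh batch, with total allocation $\delta2^{-j-1}/p_j$. If $\eta_j\ge6r_j$, the estimate zero needs no data. Otherwise, a batch of size

$$
Cr_j^2\eta_j^{-2}\log\big(2^{j+2}p_j^2|G_i|^2/\delta\big)
$$

suffices. By Proposition 2, level $j$ uses at most $CT_j/\eta_j^2$ observations. The same bound holds at level zero. Summing gives the right side of (1).

Every statistic is fixed before its batch is drawn, and allocations sum to at most $\delta$ on every path. This is the funding contract of Li and Chen. A conditional union bound makes all the estimates accurate with probability at least $1-\delta$.

On that event, take $x\in G_i$ and $y\in G_{i'}$ with $i'\le i$ and $d(x,y)\le3r_j$. If $i'=i$, their difference has been estimated. Otherwise, let $y'$ be the chosen nearest point to $x$ in $G_{i'}$. Then $d(x,y')\le3r_j$ and $d(y',y)\le6r_j$, so both intermediate differences have been estimated. In either case, $\mu(x)-\mu(y)$ is known within $2\eta_j$.

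For a request $\theta$, choose registered points $x_j$ at scale $r_j$ with $d(\theta,x_j)\le r_j$, where $x_0=\theta_1$. Consecutive points satisfy $d(x_j,x_{j-1})\le3r_j$. Also $|\mu(\theta)-\mu(x_J)|\le r_J$. Adding the estimates along this chain gives error at most $2\sum_j\eta_j+r_J\le\varepsilon$. This proves the upper bound in Theorem 1. $\square$

## 4 Binary choices do not provide cheap reuse

One bit per step is far too little to name the audited records. An auditor might therefore hope to keep an old sample, compare it with small recent samples, and buy more data only when they disagree. The next theorem limits every such policy.

**Theorem 3 (A coin-tossing developer is already expensive).** *Suppose the plan contains an $r$-tree of depth $k\ge k_0$, where $40\varepsilon\le r\le1$. There are a realization and an admissible law $Q$, with all means equal to $1/2$, having the following property. When the law is $Q$ and the developer descends the tree by independent fair coin tosses, every valid auditor draws in expectation at least*

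$$
\frac{c\,r^2k}{\varepsilon^2\log k\,\log\log k}
$$

*observations.*

### 4.1 A family in which selection can be concealed

Fix integers $I,q\ge1$ and numbers $4^{-q}\le\beta\le1/8$ and $0<\gamma\le1/2$. Put

$$
\ell_j=2^{I-j}\quad(1\le j\le I),\qquad \ell_{I+1}=1,\qquad n_j=\lfloor\beta\ell_j/\gamma^2\rfloor .
$$

Let $\Gamma=\{0,2^{-q},\dots,1-2^{-q}\}$. A parameter $u=(u^1,\dots,u^I)$ has blocks $u^j\in\Gamma^{\ell_j}$. It is spelled, block by block, by $L=q(2^I-1)$ bits.

A covariate $X$ consists of a uniform phase $\phi\in[0,1)$ and four uniform indices $i_{j1},\dots,i_{j4}\in\{1,\dots,\ell_j\}$ for each block, all independent. Define

$$
g_u(X)=\cos\Big[2\pi\Big(\phi+\sum_{j=1}^I\big(u^j_{i_{j1}}-u^j_{i_{j2}}+u^j_{i_{j3}}-u^j_{i_{j4}}\big)\Big)\Big],
$$

$$
R_j(u,v)=\frac1{\ell_j}\sum_{i=1}^{\ell_j}e^{2\pi\sqrt{-1}\,(u^j_i-v^j_i)},\qquad
\kappa(u,v)=\prod_{j=1}^I|R_j(u,v)|^4 .
$$

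Averaging first over the phase and then over the indices gives

$$
\mathbb E[g_ug_v]=\tfrac12\kappa(u,v),\qquad
\mathbb E[g_u\operatorname{sign}g_v]=\tfrac2\pi\kappa(u,v). \tag{4}
$$

An observation is a pair $(X,Y)$. Under $Q$, the label $Y$ is an independent fair sign. The law $P_u$ has density $1+\gamma Yg_u(X)$ with respect to $Q$.

**Lemma 4 (Concealed selection).** *Draw $u$ uniformly. Given $u$, draw independent batches $B_j\sim P_u^{n_j}$ for $1\le j\le I+1$. There are randomized rules choosing $v^j\in\Gamma^{\ell_j}$ from $(u,B_1,v^1,\dots,v^{j-1},B_j)$ with the following properties.*

1. *The record $W=(B_1,v^1,\dots,B_I,v^I,B_{I+1})$ is within total variation $C\sqrt\beta$ of the reference law, under which its entries are independent, the batches come from $Q$, and the blocks are uniform.*
2. *$\mathbb E[1-\kappa(u,v)]\le C(I\beta+\sqrt\beta)$.*

Thus the developer reaches a classifier that is truly correlated with the labels, while the data look like noise and the choices look like coin tosses. An unannounced block hides the signal in the current batch. Before announcing that block, the developer moves it slightly to remove its dependence on the batch. The next block then takes over. Appendix A gives the proof.

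### 4.2 Proof of Theorem 3

Set

$$
\gamma=20\varepsilon/r,\qquad\beta=c_0/\log k,\qquad q=\lceil\log_4(1/\beta)\rceil .
$$

Let $I$ be the largest integer with $q2^I\le k/2$. Then $L<k/2$ and $q\ell_1>k/8$. Choose the universal constant $c_0$ so small that Lemma 4 gives total variation at most $1/10$ and $\Pr\{\kappa(u,v)<1/2\}\le1/10$.

*The realization.* For a node $z$ of length at least $L$, let $h_z=\operatorname{sign}g_v$, where $v$ is spelled by the last $L$ bits of $z$. For shorter nodes, let $h_z=1$. Define

$$
f_\theta(X,Y)=\frac12+Y\sum_{z\ne\varnothing}h_z(X)\Big(\frac r2-d(\theta,\theta_z)\Big)_+ .
$$

Separation leaves at most one nonzero summand, so $f_\theta\in[0,1]$. The score is also 1-Lipschitz in $\theta$. The only nonimmediate case has $\theta$ and $\theta'$ near different nodes $z$ and $z'$. There the triangle inequality gives

$$
|f_\theta-f_{\theta'}|\le r-d(\theta,\theta_z)-d(\theta',\theta_{z'})\le d(\theta,\theta').
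$$

Hence every law is admissible. Under $Q$ all means are $1/2$. Under $P_u$, by (4), a node ending in $v$ has mean

$$
\tfrac12+r\gamma\kappa(u,v)/\pi. \tag{5}
$$

*A quiet time.* A step consists of all rounds along one edge of the tree. Let $m_s$ count the observations drawn in step $s$ of the coin-tossing run under $Q$. Put $\lambda=\beta/(8q\gamma^2)$, and suppose that

$$
\mathbb E\sum_{s=1}^km_s\le\lambda k/20. \tag{6}
$$

Call $t$ *quiet* if $m_{t-i+1}+\dots+m_t\le\lambda i$ for every $1\le i\le t$.

Take the largest nonquiet time, remove an interval witnessing this, and repeat to the left of that interval. The resulting disjoint intervals cover all nonquiet times and have total length at most $\sum_sm_s/\lambda$. By (6), some fixed $t\in(k/2,k]$ is therefore quiet with probability at least $9/10$.

Divide the first $t$ steps into stages. Stage 1 contains the first $t-L$ steps. For $1\le j\le I$, stage $j+1$ contains the next $q\ell_j$ steps, which spell block $j$.

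If $t$ is quiet, stage 1 uses at most $\lambda k\le\beta\ell_1/\gamma^2$ observations. Each stage $j\ge2$ lies within the last $4q\ell_j$ steps up to $t$, so it uses at most $\beta\ell_j/\gamma^2$. Thus stage $j$ uses at most $n_j$ observations, for every $j$.

*Two runs.* Given a record $W$, simulate the auditor along $t-L$ fair bits followed by the bits of $v$. Serve its draws in stage $j$ from $B_j$. Let $F$ be the event that no batch is overdrawn and the last report of step $t$ is within $\varepsilon$ of $1/2$.

Under the reference law, this simulation agrees with the coin-tossing run until a batch is overdrawn. Validity and quietness give

$$
\Pr(F)\ge1-\tfrac14-\tfrac1{10}=0.65 .
$$

Under the law of Lemma 4, it agrees in the same sense with a legitimate run under $P_u$. At the end of stage $j$, the developer forms $B_j$ from that stage's observations, truncating them or adding private draws from $P_u$. It then chooses $v^j$ by the lemma.

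When $\kappa(u,v)\ge1/2$, the mean (5) exceeds $1/2+2\varepsilon$, so $F$ entails an error. Averaging validity over $u$ gives

$$
\Pr(F)\le\tfrac14+\tfrac1{10}=0.35 .
$$

These probabilities contradict the total variation bound. Hence (6) fails. Since $q=O(\log\log k)$, the theorem follows. $\square$

Theorem 3 gives the lower bound in (1) at every scale with $D(r)\ge k_0$, including $D(r)=\infty$. For the remaining scales, let all scores equal one Bernoulli variable. Distinguishing its means $1/2$ and $1/2+3\varepsilon$ requires $c/\varepsilon^2$ observations, by Pinsker's inequality. This completes the proof of Theorem 1.

## 5 Both logarithms are needed

Two unstructured plans have dimension $k$. In *free replacement*, $\Theta=\mathbb N$ and every sequence of length at most $k$ is allowed. In *binary choice*, the versions are the nonempty bit strings of length at most $k$, and each request appends one bit.

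**Theorem 5 (The two ends of the law).** *Let $k\ge k_0$.*

1. *Free replacement has $N(\varepsilon,\delta)\ge ck\log(k/\delta)/\varepsilon^2$.*
2. *If $\delta\ge1/k$, binary choice has*

$$
N(\varepsilon,\delta)\le Ck\Big(\frac{\log\log k}{\varepsilon^2\log k}+\frac1\varepsilon\Big).
$$

For $\varepsilon\le1/\log k$ and $\delta\ge1/k$, binary choice therefore costs $k\varepsilon^{-2}(\log k)^{-1+o(1)}$. Neither exponent of $\log\bar D$ in (2) can be improved.

In this regime, part 2 beats both sample splitting and the union bound over the tree by an unbounded factor. Its auditor samples at a constant rate and averages the current score over geometrically growing windows of past data, giving each window equal weight. The developer may overfit any one window. However, the biases on different windows are governed by orthogonal martingale increments of a single bounded score, so most of them must be small. Appendix B proves both parts.

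## 6 Prescribed classifiers obey a shattering criterion

Theorem 1 takes the worst case over scores. Now let each version be a given classifier $h_\theta:\mathcal X\to\{\pm1\}$.

A *frame* is a public finite list of points of $\mathcal X$ with hidden labels, and $\mu(\theta)$ is accuracy on that list. The auditor may inspect any labels it chooses, and inspections are public. The developer's strategy may depend on the labels. Let $N^*(\varepsilon,\delta)$ be the least number of inspections that permits lifetime validity on every frame.

Every finite set $S\subseteq\mathcal X$ is shattered zero times from every history. It is **shattered $s$ times from $w$** if each sign pattern on $S$ is realized by the last classifier of some proper extension of $w$ from which $S$ is shattered $s-1$ times.

Let $V$ be the supremum of the integers $s$ for which some $s$-point set is shattered $s$ times from the empty history. When the plan allows all sequences, $V$ is the VC dimension.

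**Theorem 6 (Repeated shattering).** *Every plan of prescribed binary classifiers satisfies*

$$
V/10\ \le\ N^*(\varepsilon,\delta)\ \le\ (2/\varepsilon)^{C(V+1)}\log(1/\delta).
$$

*Exponential dependence on $V$ is unavoidable: for all large $n$, some plan has $V\le2\log_2n$ and $N^*(1/40,1/4)\ge n/10$.*

So a plan either has no frame-independent budget at accuracy $1/40$, or has a budget polynomial in $1/\varepsilon$. Appendix C proves the theorem by bounding $D(r)$ in terms of $V$, uniformly over frames.

## 7 Related work: ownership, holdouts and changing targets

**Ownership and sequential certificates.** Li and Chen (2026) supply the funding contract used in Section 3, the idea of fixing a language of permitted changes, and the question of acquisition cost. Recursive PAC-Bayes carries a risk bound forward through bounds on excess losses (Wu et al., 2024). Wang et al. (2026) use earlier paid scores as control variates for later audits. Balachandran (2026) gives matching label bounds for certifying that an update does not regress. To our knowledge, no earlier result characterizes the lifetime cost of an arbitrary history-dependent plan.

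**Reusable holdouts.** Limited feedback permits a union bound over a tree of possible models (Blum and Hardt, 2015; Dwork et al., 2015; Hubis et al., 2019). Feng et al. (2022) refine this by recycling error allocations. With hidden data, stability gives square-root dependence on the number of queries (Bassily et al., 2016), including for growing samples (Woodworth et al., 2018; Marchant and Rubinstein, 2025). Zrnic and Hardt (2019) restrict the analyst's dynamics. These approaches limit what the developer learns. Here the developer sees everything, and only its permitted moves are limited.

**Slowly changing targets.** Gokhale et al. (2026) estimate a changing sequence at a cost whose leading term is its path length divided by $\varepsilon^2$, with further dependence on the number of updates. They charge for evaluations, whereas we charge for observations. Bounded path length is one plan covered by Theorem 1.

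| Earlier approach | Quantity charged | Counterpart here |
|---|---|---|
| Union bound and chaining | Entropy of all reachable versions | $D(r)$ when all sequences are allowed |
| Sample splitting | Number of requests | $D$ for free replacement |
| Correction over a modification tree | Logarithm of the tree size | Nearly necessary on public data, but improvable |
| Estimation of successive differences | Path length | An upper bound on $r(D(r)-1)$ |

**Borrowed techniques.** The chain of approximations in Section 3.2 follows Dudley (1967). The halving recursion in Proposition 2 has the layout associated with van Emde Boas (1975). Tree dimensions and rank arguments go back to Littlestone (1988), although his trees branch on labels and ours branch on the developer's choices. Lemma 4 combines the second-moment method for mixtures (Ingster and Suslina, 2003) with Talagrand's (1996) transport inequality. Making each announcement uniform given the public record is inspired by posterior matching (Shayevitz and Feder, 2011). Requesting a query that remains uncertain under the posterior appears in Elder (2016). Appendix C uses random extraction as in Dudley (1978), and extends the criterion of Vapnik and Chervonenkis (1971).

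## 8 Discussion

### 8.1 Three consequences for planned updates

**A plan can be priced before deployment.** Its dimension depends only on the permitted histories and the declared distances. No model of the developer is needed.

**Narrow menus need not save much evidence.** Replacing infinitely many options per round by two changes the worst-case cost only by logarithmic factors. Larger savings require the plan to limit the depth of its separated trees.

**Checks for overfitting cannot replace new data.** In Theorem 3, a harmful run and a harmless run produce nearly the same public record until the auditor has bought nearly the full budget.

### 8.2 Scope and limitations

The results concern lifetime accuracy for bounded means, with public evidence and a fixed law or frame. They do not treat sealed holdouts, distribution drift or the premise revocations of Li and Chen. The general lower bound allows the developer to know the law.

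Theorem 1 is minimax over realizations, so particular scores can be cheaper. For prescribed classifiers, Theorem 6 decides finiteness but does not give a matching rate for each plan. The registration rule solves a game over all continuations, and we do not claim that it is efficiently computable. A factor of order $(\log\log k)^2$ remains open for binary choice.

## Broader impact

An evidence budget can help a reviewer judge whether a proposed update plan is affordable. Our constants are not optimized, and the guarantees depend on the declared plan and distances being true. Those premises need separate verification.

## Appendix A. Complete derivation of concealed selection

### A.1 One uniform block hides a batch

Let $u$ have any law under which $u^j$ is uniform. The other blocks may depend on $u^j$. We claim that

$$
\operatorname{TV}\big(\mathbb E_uP_u^{n_j},\,Q^{n_j}\big)\le C\sqrt{\beta/\ell_j}. \tag{7}
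$$

Take an independent copy $u'$ and put $S=\sqrt{\ell_j}\,|R_j(u,u')|$. The summands of $R_j$ are independent, centered and of modulus one. Hoeffding's inequality for their real and imaginary parts gives $\Pr(S\ge s)\le4e^{-s^2/4}$.

Use (4), the inequality $e^x-1\le xe^x$, and $S^4/\ell_j\le S^2$. The chi-square divergence of the mixture from $Q^{n_j}$ is then

$$
\mathbb E\big(1+\tfrac12\gamma^2\kappa(u,u')\big)^{n_j}-1
\le\mathbb Ee^{\beta S^4/\ell_j}-1
\le\frac\beta{\ell_j}\mathbb E\big[S^4e^{S^2/8}\big]
\le\frac{C\beta}{\ell_j}.
$$

This proves (7). For $j=I+1$, inequality (7) holds for every law of $u$, because the divergence is at most $e^\beta-1$.

### A.2 A small move restores uniformity

Let $U$ be the uniform law on $\Gamma^\ell$. Every law $\nu$ on $\Gamma^\ell$ has a coupling $(x,y)$ with $U$ such that

$$
\mathbb E\|x-y\|_2^2\le\operatorname{KL}(\nu\Vert U)+2\ell4^{-q}. \tag{8}
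$$

Talagrand (1996) shows that any law on $\mathbb R^\ell$ can be coupled with the standard Gaussian at expected squared distance at most twice its relative entropy with respect to that Gaussian. The Gaussian distribution function is a $(2\pi)^{-1/2}$-Lipschitz bijection onto $(0,1)$. The same statement therefore holds for the uniform law on the cube, with constant $1/\pi$.

Spread $\nu$ uniformly over the grid cells, which preserves its relative entropy. Couple it with the uniform law on the cube, and round both points down. Rounding changes each coordinate difference by at most $2^{-q}$. The inequality $(a+b)^2\le2a^2+2b^2$ gives (8).

Since $\Gamma^\ell$ is finite, an optimal coupling can be chosen measurably in $\nu$.

### A.3 Proof of Lemma 4

Write $W_j=(B_1,v^1,\dots,B_j,v^j)$ and $u^{>j}=(u^{j+1},\dots,u^I)$. Let $\mathbb P_j$ be the actual law of $(u,W_j)$.

We construct the rules together with auxiliary laws $\Pi_j$ of $(u,W_j)$ satisfying two conditions:

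- Under $\Pi_j$, the pair $(W_j,u^{>j})$ has exactly the reference law: its entries are independent, its batches come from $Q$, and its blocks are uniform.
- $\operatorname{TV}(\Pi_j,\mathbb P_j)\le e_j:=C\sum_{i\le j}\sqrt{\beta/\ell_i}$.

Start with $\Pi_0=\mathbb P_0$. Given $\Pi_{j-1}$, append a batch $B_j\sim P_u^{n_j}$, and put $Z=(W_{j-1},u^{>j})$.

Under this auxiliary law, $u^j$ is uniform given $Z$. Applying (7) conditionally shows that $(Z,B_j)$ is within $C\sqrt{\beta/\ell_j}$ of its reference law. Writing $\mathsf I$ for mutual information, we also have

$$
\mathbb E\operatorname{KL}\big(\operatorname{Law}(u^j\mid Z,B_j)\,\Vert\,U\big)
=\mathsf I(u^j;B_j\mid Z)
\le\max_u\operatorname{KL}(P_u^{n_j}\Vert Q^{n_j})
\le n_j\gamma^2\le\beta\ell_j .
$$

For each value of $(Z,B_j)$, couple this conditional law with $U$ by (8). **The rule for $v^j$** samples the second component of the coupling, given that its first component is $u^j$. Define it arbitrarily on null sets. It uses only information allowed by the lemma.

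Under the auxiliary law, $v^j$ is now uniform and independent of $(Z,B_j)$. Hence $(W_j,u^{>j})$ is within $C\sqrt{\beta/\ell_j}$ of its reference law. Replace this marginal by the reference law, keeping the conditional law of $(u^1,\dots,u^j)$. Call the result $\Pi_j$. The replacement moves the joint law by at most $C\sqrt{\beta/\ell_j}$.

Applying the same batch distribution and the same rule to $\mathbb P_{j-1}$ produces $\mathbb P_j$, and applying a common kernel cannot increase total variation. This proves both inductive conditions.

Before the replacement, (8) gives $\mathbb E\|u^j-v^j\|_2^2\le3\beta\ell_j$ under the auxiliary law. Moreover,

$$
1-|R_j(u,v)|^4\le4\big(1-\operatorname{Re}R_j(u,v)\big)\le8\pi^2\|u^j-v^j\|_2^2/\ell_j .
$$

The left side lies in $[0,1]$, so its actual expectation is at most $24\pi^2\beta+e_{j-1}$.

The block lengths halve. Thus $e_j\le C\sqrt{\beta/\ell_j}$ and $\sum_je_j\le C\sqrt\beta$. Since $1-\kappa\le\sum_j(1-|R_j|^4)$, part 2 follows.

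Finally, append $B_{I+1}$ to $\Pi_I$ and apply (7) conditionally on $W_I$. Together with $e_I\le C\sqrt\beta$, this proves part 1. $\square$

## Appendix B. The two extreme plans

### B.1 Free replacement

Let the scores be independent Bernoulli coordinates with means $1/2+2\varepsilon\sigma_\theta$, where the $\sigma_\theta$ are independent fair signs. Split $\mathbb N$ into $k$ infinite groups. In round $t$, the developer requests the first version in group $t$ whose observed numbers of zeros and ones differ by at most one. Such a version exists almost surely.

Consider a valid auditor with budget $n$. Condition on its view just after request $t$, and on all signs except the requested one. The posterior on the signs is a product law, so each value of the remaining sign has probability at least $1/3$. The event $A_t$ of no earlier error is determined by this conditioning. Let $M_t$ be the conditional expected number of draws in round $t$.

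The two possible laws have relative entropy at most $C\varepsilon^2$ per observation. By the chain rule, their transcripts for this round have relative entropy at most $3C\varepsilon^2M_t$. No report is correct under both.

The inequality of Bretagnolle and Huber (1979) states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Summing the probabilities of a first error gives

$$
\delta\ge\frac16\sum_{t=1}^k\mathbb E\big[\mathbf 1_{A_t}e^{-C\varepsilon^2M_t}\big]
\ge\frac k8e^{-C\varepsilon^2n/k}.
$$

The last step is Jensen's inequality, using $\sum_t\Pr(A_t)\ge3k/4$ and $\sum_t\mathbb EM_t\le n$. Rearranging proves part 1 of Theorem 5. $\square$

### B.2 Binary choice

*The auditor.* Put $\tau=\lceil\log k\rceil$ and $a_j=\lceil k^{1/4}\rceil\tau^j$. Let $M$ be the largest integer with $a_M\le\sqrt k$. Then $M$ has order $\log k/\log\log k$, and $M\le\tau$.

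In every round, draw

$$
m=\Big\lceil C_1\Big(\frac1{M\varepsilon^2}+\frac1\varepsilon\Big)\Big\rceil
$$

regular observations. In rounds $t\le\sqrt k$, answer from an additional fresh batch of size $\lceil\varepsilon^{-2}\log(2k)\rceil$. Each such answer fails with probability at most $1/(2k^2)$. The total budget has the claimed order.

For $t>\sqrt k$ and $1\le j\le M$, window $j$ contains the regular observations of rounds $t-a_j+1,\dots,t-a_{j-1}$. Its size $s_j$ is at least $ma_j/2$. Report the average of the $M$ window means of $f_{\theta_t}$.

*A martingale of scores.* Fix $t>\sqrt k$. Fix also the developer's private randomness, and extend its requests arbitrarily if it stops.

Let $\xi_j(f)$ be the mean of $f$ over window $j$, minus $\mathbb E_Pf$. Let $\mathcal G_j$ be generated by the observations through round $t-a_j$. Thus $\mathcal G_M\subset\dots\subset\mathcal G_0$. Window $j$ is independent of $\mathcal G_j$ and measurable with respect to $\mathcal G_{j-1}$.

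Suppose that

$$
F=\Big\{\frac1M\sum_j\xi_j(f_{\theta_t})>\varepsilon\Big\}
$$

has probability at least $k^{-3}$. A tilde denotes conditioning on $F$. Define the random functions

$$
\psi_j=\sum_\theta\widetilde{\Pr}(\theta_t=\theta\mid\mathcal G_j)\,f_\theta .
$$

Let $\mathcal C(z)$ be the convex hull of the scores at the length-$t$ descendants of $z$. Choose versions of the conditional probabilities so that $\psi_j\in\mathcal C(\theta_{t-a_j})$ everywhere.

Under the conditioned law, $\psi_M,\dots,\psi_0$ is a martingale in $L^2(P)$. With $\|\cdot\|$ denoting that norm, orthogonality and the tower property give

$$
\sum_j\widetilde{\mathbb E}\|\psi_{j-1}-\psi_j\|^2\le1,\qquad
\widetilde{\mathbb E}\,\xi_j(f_{\theta_t})=\widetilde{\mathbb E}\,\xi_j(\psi_{j-1}). \tag{9}
$$

*One window.* We use the following consequence of Bousquet (2002). For a separable class with $|f|\le1$ and $\|f\|\le\rho$, let $\Delta$ be the largest absolute deviation of an $s$-sample mean from its expectation. With probability at least $1-e^{-x}$,

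$$
\Delta\le2\mathbb E\Delta+\rho\sqrt{2x/s}+Cx/s .
$$

Work under the original law, conditionally on $\mathcal G_j$. There are at most $2^{a_j}$ possible values $z$ of $\theta_{t-a_{j-1}}$. For each $z$ and each $\rho\in\{1/\tau,2/\tau,\dots,1\}$, apply the inequality with $x=2a_j$ to the class

$$
\{\psi-\psi_j:\ \psi\in\mathcal C(z),\ \|\psi-\psi_j\|\le\rho\}.
$$

The hull $\mathcal C(z)$ has at most $2^{a_{j-1}}$ vertices, so

$$
\mathbb E\Delta\le C\sqrt{a_{j-1}/s_j}\le C/\sqrt{m\tau}.
$$

Hoeffding's inequality also gives $\xi_j(\psi_j)\le\sqrt{a_{j-1}/s_j}$, except with probability $e^{-2a_{j-1}}$.

Take a union bound and round $\|\psi_{j-1}-\psi_j\|$ up to the grid. Outside an event $E$ of probability at most $M(\tau+1)e^{-k^{1/4}}$, every $j$ satisfies

$$
\xi_j(\psi_{j-1})\le C\Big(\frac1{\sqrt{m\tau}}+\frac{\|\psi_{j-1}-\psi_j\|}{\sqrt m}+\frac1m\Big). \tag{10}
$$

*Averaging.* There are fewer than $2^{k+1}$ versions, so $\mathbb E\max_\theta\xi_j(f_\theta)^2\le Ck/m$. By Cauchy–Schwarz, for $k\ge k_0$,

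$$
\widetilde{\mathbb E}\big[|\xi_j(\psi_{j-1})|\mathbf 1_E\big]\le Ck^3\sqrt{\Pr(E)\,k/m}\le1/\sqrt{m\tau}.
$$

Combine this with (9) and (10), using Cauchy–Schwarz once more:

$$
\varepsilon\le\frac1M\sum_j\widetilde{\mathbb E}\,\xi_j(f_{\theta_t})\le C\Big(\frac1{\sqrt{mM}}+\frac1m\Big).
$$

This is false when $C_1$ is large. Hence $\Pr(F)<k^{-3}$.

Replacing every score by one minus that score handles negative errors. Summing over rounds bounds the lifetime failure probability by $1/k$. This proves part 2 of Theorem 5. $\square$

## Appendix C. Repeated shattering

### C.1 The upper bound

Assume $V<\infty$ and fix a frame. Let $d(\theta,\theta')^2$ be the fraction of its points on which $h_\theta$ and $h_{\theta'}$ disagree. Uniform inspection with replacement is an admissible instance of Section 2. By Theorem 1, it suffices to prove

$$
D(r)\le(2/r)^{C(V+1)}\qquad(0<r\le1). \tag{11}
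$$

Put $s=V+1$, $y=\lceil16/r^4\rceil$ and $n=sy$. Let $m=2^b$ be the least power of two exceeding $(ey)^s$. Then

$$
2\log m\le2s\log(2ey)\le4s\sqrt y\le r^2n .
$$

Any $m$ classifiers at pairwise distance at least $r$ are therefore distinct on $n$ independent uniform frame points with probability at least $1-\binom m2e^{-r^2n}\ge1/2$.

The Sauer–Shelah lemma states that more than $\sum_{i<s}\binom ni$ distinct sign vectors shatter some $s$ coordinates (Sauer, 1972). This sum and $\binom ns$ are both at most $(ey)^s<m$. By symmetry, the $m$ classifiers shatter a random $s$-tuple of frame points with probability at least $1/(2m)$.

For an $s$-tuple $x$, let $\operatorname{rk}_x(w)$ be the largest number of times its entries are shattered from $w$. Set the rank to zero if entries repeat. This rank is at most $V$ and never increases along a history.

Cut an $r$-tree of depth $k$ into $\lfloor k/b\rfloor$ layers of $b$ levels. Descend by fair coin tosses, independently of a random tuple $x$.

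A node at the top of a layer has $m$ descendants at its bottom. If their classifiers shatter $x$, the node's rank exceeds the smallest of their ranks. The walk reaches a descendant of smaller rank with probability at least $1/m$.

The expected decrease per layer is thus at least $1/(2m^2)$. Hence $\lfloor k/b\rfloor\le2m^2V$, which implies (11).

### C.2 The lower bounds

Consider a frame of $n$ points. Suppose the developer can complete $n$ phases, and in phase $t$ can reach any desired pattern on a fixed set $S_t$ of at least $0.3n$ points, with fixed predictions on the rest of the frame. We show that $n/10$ inspections do not suffice.

Draw the labels uniformly, and let a reference developer choose independent uniform patterns. Against it, some fixed phase $t$ has no inspection with probability at least $9/10$.

Two other developers behave identically before phase $t$. In that phase, both use fresh coins on the inspected points of $S_t$. On its uninspected points, one uses the true labels and the other uses their negatives.

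The uninspected labels are uniform given the auditor's view. All three developers therefore produce the same law of that view until the next inspection.

Couple the last two runs to have the same view, the same pattern and the same labels outside $S_t$. Their final accuracies in phase $t$ differ by at least $0.3-0.1>2\varepsilon$. With probability at least $9/10$, the auditor gives the same report in both. Their error probabilities sum to at least $9/10>2\delta$, contradicting validity.

If an $n$-point set is shattered $n$ times, take it as both the frame and every $S_t$. This proves $N^*\ge V/10$, including when $V=\infty$.

For the last assertion of Theorem 6, choose independent uniform subsets $S_1,\dots,S_n$ of $\mathcal X=\{1,\dots,n\}$. Put $s=\lceil2\log_2n\rceil$. With probability tending to one, every set has at least $0.3n$ points and no $s$ of them share $s$ points. Indeed, the expected number of such intersections is

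$$
\binom ns^22^{-s^2}\le(s!)^{-2}.
$$

Fix such sets. Allow at most $n$ requests, with the $t$-th classifier arbitrary on $S_t$ and equal to $+1$ elsewhere.

Shattering an $s$-point set $s$ times would realize its all-negative pattern in $s$ different rounds, which is impossible. Hence $V\le2\log_2n$. The preceding argument gives $N^*(1/40,1/4)\ge n/10$. $\square$
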